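# The Price of Sublinear Time in Welfarist Similarity Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barman, Das, Gupta, and Shiragur recently proposed to diversify nearest neighbor search by treating attributes as agents and returning the $k$ vectors of largest Nash or $p$-mean welfare. They asked for sublinear-time approximation algorithms when vectors carry several attributes. We give such algorithms for Euclidean similarities and arbitrary attribute sets, and we prove matching lower bounds.

Suppose that individual similarities are small compared with the smoothing constant, or that $k$ is large compared with the number of attributes. A linear scan then finds nearly optimal Nash welfare. We show that, with subquadratic preprocessing and sublinear query time, the best approximation ratio is exactly $e^{-1/e}\approx 0.692$ under the Strong Exponential Time Hypothesis. We also determine the best ratio for every $p$-mean. It is an explicit constant for $p\in[0,1]$, such as $8/9$ at $p=1/2$, and it is zero for every $p<0$. Nash welfare is thus the most egalitarian $p$-mean that such an index can approximate within a constant factor. The algorithms are unconditional, and they extend to all parameter values with an explicit rounding loss.

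## 1 Introduction

In Nearest Neighbor Search (NNS), a set $P\subset\mathbb R^d$ of $n$ vectors is indexed so that the vectors most similar to a query can be found without reading all of $P$. For Euclidean distance, this speed costs almost nothing in quality. For every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate nearest neighbor can be found in sublinear time after subquadratic preprocessing [IM98, AI08].

Search systems also need their results to be spread across sellers, colors, topics, and other attributes. Barman, Das, Gupta, and Shiragur [BDGS26] express this goal through collective welfare. Each of $c$ attributes is an agent, whose utility is the total similarity of the returned vectors that carry it. The search maximizes the geometric mean of the smoothed utilities, called the Nash social welfare (NSW), or more generally their $p$-mean. Smaller values of $p$ put more weight on the worst-served attributes.

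With one attribute per vector, [BDGS26] reduces the problem to $c$ ordinary searches. The multi-attribute setting is a main motivation for their model, since even deciding the feasibility of hard quotas is NP-hard there. For this setting they give a greedy algorithm that reads the whole dataset and approximates the *logarithm* of NSW within $1-1/e$. Their experiments run it on a pool of near neighbors, with no guarantee. They leave sublinear-time approximation as an open problem.

Prior work on diverse search does not settle this question. The indexes of [AIK+25, CNX+26] handle one color per vector, or diversity measured by pairwise distances. The multi-attribute index of [OSB26] keeps a separate structure for each combination of attribute values, and there can be as many combinations as vectors. Another approach stores a composable core-set in each hash bucket [AAI+13]. However, coverage, which is a limiting case of the logarithm of NSW, has no constant-factor composable core-sets of size polynomial in $k$ [IMMM14].

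We show that sublinear time is attainable for multi-attribute welfare. Unlike in ordinary NNS, it costs a constant factor in quality, and we determine that factor.

### Our Contributions

- We construct an index with preprocessing time $n^{1+\gamma}$, for any $\gamma>0$, and query time $n^{1-\Omega(1)}$, up to factors polynomial in $k$, $c$, and $d$. Apart from a rounding loss, its ratio approaches $e^{-1/e}$ for NSW itself, and an explicit constant $\rho_p$ for each $p\in[0,1]$ (Theorem 1). A vector may have any number of attributes.

- The same method gives a guarantee for the pool-based heuristic of [BDGS26]. In any metric, about $\sqrt n$ nearest neighbors together with one precomputed list give a constant-factor approximation, up to the same rounding loss (Corollary 2).

- Under the Strong Exponential Time Hypothesis (SETH), no index with subquadratic preprocessing and sublinear query time beats $\rho_p$. For $p<0$, no such index achieves any constant ratio (Theorem 3). This holds on instances where a linear scan is nearly optimal (Proposition 4), so the loss is due to sublinear time and not to NP-hardness.

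Our index solves the welfare problem on a random sample, reads off a price for each attribute, and stores the vectors that are unusually valuable at those prices. It draws on table lookup after dimension reduction [IM98, KOR00] and on sampling and pruning [Cla95, KMVV13, LV19]. The analysis splits the optimum into retained and discarded parts, as in [MZ15, BENW15]. The prices come from the first-order conditions familiar from fair allocation of public goods [FMS18]. The constant $e^{1/e}$ also arises in the allocation of private goods [BKV18].

Our lower bound builds on the distributed PCP of Abboud, Rubinstein, and Williams [ARW17], which uses a protocol of Aaronson and Wigderson [AW09]. Their reduction hides one data set inside a query set, but one set has little effect on welfare in our regime. We hide an exact *partition* of the query set. To do so, we mask the encodings with multiples of a vanishing polynomial, a device from zero-knowledge proofs (see, e.g., [GGPR13]).

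## 2 Problem Formulation and Main Results

We use the model of [BDGS26]. Each $v\in P$ has a set of attributes $\mathrm{atb}(v)\subseteq[c]$, and $\sigma(q,v)\ge0$ is its similarity to the query $q$. For $S\subseteq P$ and a smoothing constant $\eta>0$, let

$$u_\ell(S)=\sum_{v\in S:\ \ell\in \mathrm{atb}(v)}\sigma(q,v),\qquad M_p(S)=M_p\big(u_1(S)+\eta,\dots,u_c(S)+\eta\big).$$

Here $M_p(w)=\big(\frac1c\sum_\ell w_\ell^p\big)^{1/p}$ for $p\le1$, and $M_0=\mathrm{NSW}$ is the geometric mean. Each $M_p$ is monotone, concave, and homogeneous of degree one.

The $p$-NNS problem asks for a set of $k$ vectors maximizing $M_p$, and the case $p=0$ is called NaNNS. We write $\mathrm{Opt}$ for an optimal set and $g_v=\sigma(q,v)\mathbf 1_{\mathrm{atb}(v)}\in\mathbb R_+^c$ for the utility vector of $v$. Solutions with fewer than $k$ vectors are padded arbitrarily.

### 2.1 Our Results

**Definition 1 (Regular similarity).** For $L\ge1$, a similarity is *$L$-regular* if $\sigma(q,v)=\kappa(\|q-v\|)$, where $t^{-L}\kappa(r)\le\kappa(tr)\le t^L\kappa(r)$ for all $r>0$ and $t\ge1$.

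Both similarities specified in [BDGS26] are covered. The reciprocal distance $1/(\|q-v\|+\delta)$ is $1$-regular. On unit vectors, the cosine similarity $1+\langle q,v\rangle=\|(-q)-v\|^2/2$ is $2$-regular once the query is negated.

We assume that nonzero distances between queries and input vectors lie in $[1/\Delta,\Delta]$, with $\Delta\ge2$. Arithmetic, powers, and evaluations of $\kappa$ have unit cost. The notation $O^*(\cdot)$ hides factors polynomial in $k,c,d,\log n$, and $\log\Delta$. The parameters $p,L,\varepsilon,\gamma$ are constants. A randomized index has *ratio* $\alpha$ if, for every fixed query, its output $\mathrm{Alg}$ satisfies $\mathbb E[M_p(\mathrm{Alg})]\ge\alpha M_p(\mathrm{Opt})$.

**Definition 2 (Rounding factor).** With $\sigma_{\max}=\max_{v\in P}\sigma(q,v)$, let

$$\omega=\max\Big\{1-\frac ck,\ \frac{\eta}{\eta+\sigma_{\max}}\Big\}.$$

Thus $\omega\to1$ if either $k\gg c$ or $\eta\gg\sigma_{\max}$. For example, the values $\eta=50$ and $\sigma\le2$, used in [BDGS26] for the Amazon data, give $\omega\ge25/26$.

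Some loss of this kind is unavoidable even in polynomial time. For equal-sized subsets of $[c]$, it is NP-hard to tell whether $k$ of them partition $[c]$ or every $k$ of them miss a third of it [Fei98]. With unit similarities, the optimal NSW is at least $1$ in the first case. In the second it is at most $\eta^{1/3}(\eta+3/2)^{2/3}$, which tends to zero with $\eta$.

**Definition 3 (Threshold).** Set $\rho_p=0$ for $p<0$, $\rho_0=e^{-1/e}$, and $\rho_1=1$. For $0<p<1$, define $\mu\in(0,p)$ and $\rho_p$ by

$$\rho_p^{\,p}=\Big(\frac{\mu}{p}\Big)^{p}\Big(\frac{1-\mu}{1-p}\Big)^{1-p}=\Big(1-\mu^{1/(1-p)}\Big)^{1-p}.\tag{1}$$

As $\mu$ goes from $0$ to $p$, the middle expression increases from $0$ to $1$ and the right one decreases from $1$. Hence $\mu$ exists and is unique.

| $p$ | $<0$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|
| $\rho_p$ | $0$ | $\approx0.692$ | $\approx0.814$ | $8/9$ | $\approx0.949$ | $1$ |

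The following stylized example shows where the threshold comes from.

**Example 1.** Suppose a few vectors very close to the query give huge utility to a $1-\theta$ fraction of the attributes. An optimal solution concentrates its remaining budget on the other attributes. A solution that spreads this budget evenly over all attributes gives each of them only $\theta$ times as much. Its Nash welfare is smaller by a factor of about $\theta^\theta$, which is $e^{-1/e}$ at $\theta=1/e$. For $p<0$, the factor is about $\theta$, which can be arbitrarily small.

**Algorithmic Results.** Our main algorithm attains the threshold.

**Theorem 1.** *Fix $p\in[0,1]$, an $L$-regular similarity, and $\varepsilon,\gamma\in(0,1/2)$. Multi-attribute $p$-NNS admits an index (Algorithm 1) with ratio $(\rho_p-\varepsilon)\,\omega$, preprocessing time and space $O^*(n^{1+\gamma})$, and query time $O^*(n^{1-\beta})$, where $\beta=\Omega_L\big(\gamma\varepsilon^2/\log(1/\varepsilon)\big)$.*

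A coarser version is faster and works in every metric.

**Corollary 2.** *Fix $p\in[0,1]$ and $\varepsilon>0$. Let $\sigma=\kappa(\mathrm{dist})$ in any metric space, with $\kappa$ nonincreasing and as in Definition 1. There is an index of size $O^*(n)$, built in time $O^*(n^{3/2})$, that, given a query and its $\lceil\sqrt n\ln n\rceil$ nearest neighbors, achieves ratio $(3^{-L}\rho_p-\varepsilon)\,\omega$ in time $O^*(\sqrt n)$.*

**Hardness Results.** The Orthogonal Vectors (OV) problem asks whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$, each of size $N$, contain $a\in\mathcal A$ and $b\in\mathcal B$ with $\langle a,b\rangle=0$. The *OV Hypothesis* states that for every $\gamma>0$ there is a $C$ such that no randomized algorithm solves OV with $D=C\log N$ in time $O(N^{2-\gamma})$. It follows from SETH for randomized algorithms [Wil05].

**Theorem 3.** *Fix $p<1$ and $\eta,\delta,\varepsilon,\gamma>0$, and let $\sigma(q,v)=1/(\|q-v\|+\delta)$. Under the OV Hypothesis, no index for multi-attribute $p$-NNS has preprocessing time $O^*(n^{2-\gamma})$, query time $O^*(n^{1-\gamma})$, and ratio $\rho_p+\varepsilon$. This holds even on instances with*

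$$d=O(\log n),\qquad k,c\le2^{O((\log\log n)^3)},\qquad c/k=o(1),\qquad \sigma_{\max}/\eta=o(1).$$

These instances have $\omega=1-o(1)$, so Theorems 1 and 3 match. The same instances are easy for an algorithm that may read the dataset.

**Proposition 4.** *Fix $p\le1$ and $\varepsilon\in(0,1)$. Without preprocessing, time $O^*(n)$ suffices for ratio $(1-\varepsilon)(1-c/k)$. For $p\in[0,1]$, it suffices for ratio $(1-\varepsilon)\,\omega$.*

## 3 NaNNS and $p$-NNS in Sublinear Time

> **Algorithm 1: Price-ANN**
>
> *Preprocessing*
>
> 1. Choose a uniformly random set $R\subseteq P$ of size $s=\lceil n^\beta\rceil$. Independently, choose a Gaussian projection $\Pi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\varepsilon^{-2}\log s)$.
> 2. For each $o\in R$ and each power of two $r\in[1/(2\Delta),\Delta]$, let $Z(o,r)$ consist of the points of the grid $\Pi o+(\varepsilon r/\sqrt{d'})\,\mathbb Z^{d'}$ within distance $4r$ of $\Pi o$. Let $Z(o,0)=\{\Pi o\}$. Call all these points *cells*.
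> 3. For each cell $z$, define $g^z_v=\kappa(\|z-\Pi v\|)\mathbf 1_{\mathrm{atb}(v)}$ for all $v\in P$. Initialize
> $$C_z\leftarrow R\cup\Big\{v\in P:\ \|z-\Pi v\|<\min_{v'\in R}\|z-\Pi v'\|\Big\}.$$
> 4. For each cell $z$ and each $j\in[k]$, compute $(x,\lambda)\leftarrow\mathrm{Relax}(R,g^z,j)$ and the prices $w_\ell=\lambda_\ell^{p-1}$. Add to $C_z$ every $v\in P$ whose score $\langle w,g_v^z\rangle$ strictly exceeds the $k$th largest score in $R$.
>
> *Query $q$*
>
> 5. Find the vector $o\in R$ nearest to $q$. Round $\|q-o\|$ down to a power of two $r$, and round $\Pi q$ to the nearest point $z$ of the grid of $(o,r)$. If $q=o$, take $r=0$ and $z=\Pi o$.
> 6. Compute $(y,\cdot)\leftarrow\mathrm{Relax}(C_z,g,k)$ with the true utility vectors, and return $\mathrm{Round}(y)$.

The index stores one candidate list $C_z$ per cell. A cell is a short description of a query, and it may badly distort the similarities of many vectors. We will only need it to be accurate on the sample and on one optimal solution, which is why so few cells suffice. The subroutines Relax and Round are given by Lemmas 5 and 6. If $z$ is not a cell, or $C_z$ exceeds the size bound of Lemma 8, the query returns an arbitrary set.

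### 3.1 Proofs of Theorem 1 and Corollary 2

We use four lemmas, whose proofs appear in Section 3.2. The first two solve and round the fractional problem.

**Lemma 5 (Relaxation).** *Fix $p\le1$ and $\varepsilon\in(0,1)$. Given vectors $(g_v)_{v\in X}$ in $\mathbb R^c_+$ and an integer $j\ge1$, let*

$$Q=\Big\{\eta\mathbf 1+\sum_v x_vg_v:\ x\in[0,1]^X,\ \sum_v x_v\le j\Big\}.$$

*In time $|X|\,\mathrm{poly}(c)$, a procedure $\mathrm{Relax}(X,g,j)$ finds a feasible $x$, with support of size $j\,\mathrm{poly}(c)$, whose point $\lambda\in Q$ satisfies*

$$\sum_\ell\lambda_\ell^{p-1}a_\ell\le(1+\varepsilon)\sum_\ell\lambda_\ell^p\quad\text{and}\quad M_p(a)\le(1+\varepsilon)M_p(\lambda)\qquad\text{for all }a\in Q.$$

**Lemma 6 (Rounding).** *Let $y\in[0,1]^P$ with $\sum_v y_v\le k$, and let $\lambda=\eta\mathbf 1+\sum_v y_vg_v$. In time polynomial in $k$, $c$, and the support size of $y$, a procedure $\mathrm{Round}(y)$ finds a set $S$ of at most $k$ vectors with $M_p(S)\ge(1-c/k)M_p(\lambda)$. For $p\in[0,1]$, it also satisfies $\mathbb E[M_p(S)]\ge\omega M_p(\lambda)$.*

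Applying these two lemmas with $X=P$ and $j=k$ proves Proposition 4.

The third lemma is the source of the threshold. If $a$ is worth no more than $\lambda$ at the prices of $\lambda$, then $\lambda$ can stand in for $a$, whatever further utilities $b$ are added afterwards.

**Lemma 7 (Substitution).** *Let $p\in[0,1]$, and let $a,\lambda\in\mathbb R^c_{>0}$ satisfy $\sum_\ell\lambda_\ell^{p-1}a_\ell\le\sum_\ell\lambda_\ell^p$. Then $M_p(\lambda+b)\ge\rho_p\,M_p(a+b)$ for every $b\in\mathbb R^c_+$.*

**Lemma 8 (Short Lists).** *With probability at least $1-1/n$, every cell $z$ has $|C_z|\le s+O^*(n/s)$.*

**Proof of Theorem 1.** We prove the ratio $(\rho_p-O(L\varepsilon))\,\omega$ for $\varepsilon\le1/7$. Rescaling $\varepsilon$ then gives the theorem. If $k>\varepsilon s$ or $n$ is below a constant, the scan of Proposition 4 already takes time $O^*(n/s)$. So assume otherwise.

*Running time.* The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$. The disjoint grid cubes centered at the points of $Z(o,r)$ fit in a ball of radius $5r$, so $|Z(o,r)|\le(21/\varepsilon)^{d'}$. There are therefore $s^{O(\varepsilon^{-2}\log(1/\varepsilon))}\log\Delta$ cells. This is $O^*(n^\gamma)$ for a suitable $\beta=\Theta(\gamma\varepsilon^2/\log(1/\varepsilon))$ with $\beta\le1/2$. Each cell is processed in time $O^*(n)$. A query takes time $O^*(s+n/s)=O^*(n^{1-\beta})$.

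*Good events.* Fix $q$ and $\mathrm{Opt}$. By the Johnson–Lindenstrauss lemma [JL84, IM98], $\Pi$ preserves the norm of any fixed vector within a factor $1\pm\varepsilon$ with probability at least $1-s^{-2}$. Consider three events:

- $\Pi$ preserves $\|q-v\|$ in this sense for every $v\in R\cup\mathrm{Opt}$;
- $R\cap\mathrm{Opt}=\emptyset$;
- the conclusion of Lemma 8 holds.

They fail with total probability at most $2/s+ks/n+1/n\le5\varepsilon$. Assume that all three hold.

Since $\|z-\Pi q\|\le\varepsilon r$, every $v\in R\cup\mathrm{Opt}$ satisfies

$$\big|\,\|z-\Pi v\|-\|q-v\|\,\big|\le\varepsilon\|q-v\|+\varepsilon r.\tag{2}$$

Taking $v=o$ shows that $\|z-\Pi o\|\le4r$, so $z$ is a cell. Split the optimum into $O_1=\mathrm{Opt}\setminus C_z$ and $O_2=\mathrm{Opt}\cap C_z$.

*The cell is accurate on $R\cup O_1$.* Every $v\in R$ has $\|q-v\|\ge r$, and hence $\|z-\Pi v\|\ge(1-2\varepsilon)r$ by (2). A vector $v\in O_1$ was not added in Step 3, so it also has $\|z-\Pi v\|\ge(1-2\varepsilon)r$. By (2), this forces $\|q-v\|\ge\frac{1-3\varepsilon}{1+\varepsilon}r\ge r/2$. The error in (2) is therefore at most $3\varepsilon\|q-v\|$ throughout $R\cup O_1$. With $A=(1-3\varepsilon)^{-L}$, regularity gives

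$$g_v/A\le g_v^z\le A\,g_v\qquad\text{for all }v\in R\cup O_1.\tag{3}$$

*The sample replaces $O_1$.* We claim that $C_z$ supports a fractional solution of welfare at least $\rho_pM_p(\mathrm{Opt})/((1+\varepsilon)A^2)$. This is clear if $O_1=\emptyset$. Otherwise, let $(x,\lambda)$ and $w$ be computed in Step 4 for $j=|O_1|$, and put

$$a=\eta\mathbf 1+\sum_{v\in O_1}g_v^z,\qquad b=\sum_{v\in O_2}g_v.$$

No vector of $O_1$ scores above the $k$th largest score in $R$. So the total score of $O_1$ is at most that of the $j$ highest-scoring vectors of $R$. These $j$ vectors form a feasible solution in Lemma 5, which yields $\langle w,a\rangle\le(1+\varepsilon)\sum_\ell\lambda_\ell^p$. Thus Lemma 7 applies to $a/(1+\varepsilon)$.

Since $R\cap O_2=\emptyset$, the vector $x+\mathbf 1_{O_2}$ lies in $[0,1]^{C_z}$, and its coordinates sum to at most $k$. Its true welfare is

$$M_p\Big(\eta\mathbf 1+\sum_{v\in R}x_vg_v+b\Big)\ \ge\ \frac{M_p(\lambda+b)}{A}\ \ge\ \frac{\rho_p}{A}\,M_p\Big(\frac a{1+\varepsilon}+b\Big)\ \ge\ \frac{\rho_p\,M_p(\mathrm{Opt})}{(1+\varepsilon)A^2}.$$

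The first and last inequalities use (3). This proves the claim.

By Lemmas 5 and 6, Step 6 retains an $\omega/(1+\varepsilon)$ fraction of this value in expectation. The ratio is therefore at least

$$\frac{(1-5\varepsilon)\,\rho_p\,\omega}{(1+\varepsilon)^2A^2}\ge(\rho_p-O(L\varepsilon))\,\omega.\qquad\square$$

**Proof of Corollary 2.** Take $s=\lceil\sqrt n\rceil$ and use no projection. A cell is now a pair $z=(o,r)$, where $o\in R$ and $r$ is zero or a power of $1+\varepsilon$ in $[1/\Delta,(1+\varepsilon)\Delta]$. Define $g_v^z=\kappa(r+\mathrm{dist}(o,v))\mathbf 1_{\mathrm{atb}(v)}$, initialize $C_z=R$, and run Step 4.

The proof of Lemma 8 applies to these cells as well, and we discard any list that exceeds its bound. There are $O^*(\sqrt n)$ lists, each of size $O^*(\sqrt n)$ and each computed in time $O^*(n)$.

A query finds its nearest $o\in R$ and rounds $\mathrm{dist}(q,o)$ *up* to $r$. It adds the supplied neighbors to $C_z$ and runs Step 6. With probability at least $1-1/n$, the sample contains one of the supplied neighbors. Then every $v\in R\cup O_1$ has $\mathrm{dist}(q,v)\ge\mathrm{dist}(q,o)$, and the triangle inequality gives

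$$\mathrm{dist}(q,v)\le r+\mathrm{dist}(o,v)\le(3+\varepsilon)\,\mathrm{dist}(q,v).$$

So (3) becomes $(3+\varepsilon)^{-L}g_v\le g_v^z\le g_v$. The rest of the proof of Theorem 1 goes through with $(3+\varepsilon)^L$ in place of $A^2$. $\square$

### 3.2 Proofs of Lemmas 5–8

**Proof of Lemma 5.** We use the Frank–Wolfe method [FW56]. A nonnegative linear function is maximized over $Q$ in time $O(c|X|)$ by selecting the $j$ best vectors.

Let $U_\ell=\max_{a\in Q}a_\ell$, and let $\lambda^0$ be the average of the $c$ corresponding maximizers, so that $\lambda^0\ge U/c$. Put $\xi=\varepsilon/3$, $K=c/\xi$, and $Q'=(1-\xi)Q+\xi\lambda^0\subseteq Q$. Any $a,\lambda\in Q'$ satisfy $a_\ell/\lambda_\ell\le K$ for all $\ell$.

There is a constant $C_p\ge1$ such that, for every probability vector $\pi$ and every $h\in[-\frac12,\frac12]^c$,

$$\ln\Big(\sum_\ell\pi_\ell(1+h_\ell)^p\Big)^{1/p}\ge\sum_\ell\pi_\ell h_\ell-C_p\|h\|_\infty^2,\tag{4}$$

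where $p=0$ means the weighted geometric mean. For $p\ge0$, compare with the geometric mean and use $\ln(1+h)\ge h-h^2$. For $p<0$, use the Taylor bound $(1+h)^p\le1+ph+|p|C_ph^2$ and then $\ln(1+t)\le t$.

Start at $\lambda=\lambda^0$, and write $\pi_\ell=\lambda_\ell^p/\sum_i\lambda_i^p$ for the current weights. Find $a\in Q'$ maximizing $\sum_\ell\pi_\ell a_\ell/\lambda_\ell$. If this sum exceeds $1+\xi$, replace $\lambda$ by $\lambda+t(a-\lambda)$ with $t=\xi/(2C_pK^2)$, and repeat.

By (4) with $h_\ell=t(a_\ell/\lambda_\ell-1)$, each step raises $\ln M_p(\lambda)$ by at least $t\xi-C_pt^2K^2=t\xi/2$. The total increase is at most $\ln c$. So there are $\mathrm{poly}(c)$ steps, each adding at most $j$ vectors to the support.

At termination, every $a\in Q$ satisfies $\sum_\ell\pi_\ell a_\ell/\lambda_\ell\le\frac{1+\xi}{1-\xi}\le1+\varepsilon$, which is the first claim. The second follows because concavity and homogeneity give

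$$M_p(a)\le\langle\nabla M_p(\lambda),a\rangle=M_p(\lambda)\sum_\ell\pi_\ell a_\ell/\lambda_\ell.\qquad\square$$

**Proof of Lemma 6.** Run the following two schemes and return the better set. (If neither applies, return any set.)

If $k>c$, scale $y$ by $1-c/k$. While more than $c$ coordinates are fractional, their vectors $g_v$ are linearly dependent. Move along a dependence, in a direction that does not increase $\sum_v y_v$, until some coordinate becomes integral. This preserves all utilities. Finally, round up the at most $c$ fractional coordinates. The result has at most $k$ vectors and at least a $1-c/k$ fraction of every original utility.

For $p\in[0,1]$, let $Y$ contain each $v$ independently with probability $y_v$, and put $\omega'=\eta/(\eta+\sigma_{\max})$. Fix $\ell$. Write $V=\eta+u_\ell(Y)$ and $V_{-v}=\eta+u_\ell(Y\setminus\{v\})$. Since $V_{-v}+\sigma(q,v)\le V+\sigma_{\max}\le V/\omega'$, we have

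$$1=\mathbb E\Big[\frac VV\Big]=\eta\,\mathbb E\Big[\frac1V\Big]+\sum_{v:\,\ell\in\mathrm{atb}(v)}y_v\,\sigma(q,v)\,\mathbb E\Big[\frac1{V_{-v}+\sigma(q,v)}\Big]\ge\omega'\lambda_\ell\,\mathbb E\Big[\frac1V\Big].$$

So the harmonic mean of $V$ is at least $\omega'\lambda_\ell$. Let $\varphi(t)=t^p$ for $p>0$ and $\varphi=\ln$ for $p=0$. The power mean inequality gives $\mathbb E[\varphi(V)]\ge\varphi(\omega'\lambda_\ell)$.

The function $f(S)=\frac1c\sum_\ell\varphi(\eta+u_\ell(S))$ is monotone and submodular. For any such function, randomized pipage rounding [CCPV11] turns $y$, in polynomial time, into a set $S$ with $|S|\le k$ and $\mathbb E[f(S)]\ge\mathbb E[f(Y)]$. Since $M_p=\varphi^{-1}\circ f$ and $\varphi^{-1}$ is convex and increasing, Jensen's inequality yields $\mathbb E[M_p(S)]\ge\omega'M_p(\lambda)$. $\square$

**Proof of Lemma 7.** The case $p=1$ is immediate. For $p=0$, the bound $\ln t\le t/e$ gives

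$$\ln\frac{a_\ell+b_\ell}{\lambda_\ell+b_\ell}\le\max\Big\{0,\ \ln\frac{a_\ell}{\lambda_\ell}\Big\}\le\frac{a_\ell}{e\lambda_\ell}.$$

By hypothesis, the right side has average at most $1/e$, as required.

For $0<p<1$, we show that all $x,y\ge0$ satisfy

$$(1+y)^p+\mu(x-1)\ge\rho_p^{\,p}(x+y)^p.\tag{5}$$

On a segment where $x+y$ is fixed, the left side is concave and the right side is constant. So it suffices to check the endpoints. For $y=0$, the weighted AM–GM inequality and (1) give

$$1-\mu+\mu x=p\cdot\frac{\mu x}{p}+(1-p)\cdot\frac{1-\mu}{1-p}\ge\rho_p^{\,p}x^p.\tag{6}$$

For $x=0$, Hölder's inequality and (1) give

$$\rho_p^{\,p}y^p+\mu\le\Big(\rho_p^{\,p/(1-p)}+\mu^{1/(1-p)}\Big)^{1-p}(y+1)^p=(1+y)^p.\tag{7}$$

This proves (5). Now take $x=a_\ell/\lambda_\ell$ and $y=b_\ell/\lambda_\ell$, multiply by $\lambda_\ell^p$, and sum over $\ell$:

$$\sum_\ell(\lambda_\ell+b_\ell)^p+\mu\sum_\ell\big(\lambda_\ell^{p-1}a_\ell-\lambda_\ell^p\big)\ge\rho_p^{\,p}\sum_\ell(a_\ell+b_\ell)^p.$$

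The second sum on the left is nonpositive by hypothesis, which proves the lemma. $\square$

**Proof of Lemma 8.** Fix $\Pi$, and consider the potential cells $Z(o,r)$ for all $o\in P$. There are $O(n^2\log\Delta)$ of them. Let $\mathcal H$ consist of all sets

$$\{v\in P:\langle w,g_v^z\rangle>t\}\qquad\text{and}\qquad\{v\in P:\|z-\Pi v\|<t\},$$

over all potential cells $z$, all $w\in\mathbb R^c$, and all $t\in\mathbb R$. This family does not depend on $R$. Halfspaces in $\mathbb R^c$ cut out at most $(n+1)^{c+1}$ subsets of $n$ points, so $\ln|\mathcal H|=O^*(1)$.

Choose $J=O^*(1)$ with $J\ge\max\{2k,\ 8\ln(n|\mathcal H|)\}$. If $H\in\mathcal H$ has more than $Jn/s$ elements, then $\mathbb E|H\cap R|>J$. The Chernoff bound, which also holds for sampling without replacement, gives

$$\Pr[\,|H\cap R|<k\,]\le e^{-J/8}\le\frac1{n|\mathcal H|}.$$

So with probability at least $1-1/n$, every member of $\mathcal H$ with fewer than $k$ sampled vectors has size at most $Jn/s$. Each $C_z$ is the union of $R$ and $k+1$ such members. $\square$

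## 4 Hardness of Sublinear-Time $p$-NNS

We now turn Example 1 into a reduction. Each query will have its own set of poorly served attributes. Vectors that concentrate on this set will exist only if the OV instance has an orthogonal pair.

### 4.1 Proof of Theorem 3

We need two lemmas, both proved in Section 4.2.

**Lemma 9 (Tiling).** *Fix $\theta_0\in(0,1)$. For every large $D$ there are integers $c,m,t\le2^{O(\log^3D)}$, with $m,t\to\infty$ and $\theta:=tm/c\to\theta_0$, such that the following holds. In time $2^{o(D)}$, one can map $a\in\{0,1\}^D$ to a set $W_a\subseteq[c]$ of size $\theta c$, and $b\in\{0,1\}^D$ to a family $\mathcal F_b$ of $2^{o(D)}$ subsets of $[c]$, each of size $m$. Moreover:*

1. *If $\langle a,b\rangle=0$, then some $t$ members of $\mathcal F_b$ partition $W_a$.*
2. *If $\langle a,b\rangle\ne0$, then every $E\in\mathcal F_b$ has $|E\cap W_a|\le(\theta+o(1))m$.*

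Write $G_\theta(x,y)=(\theta x^p+(1-\theta)y^p)^{1/p}$, which is read as $x^\theta y^{1-\theta}$ at $p=0$.

**Lemma 10 (Gap).** *For every $p<1$,*

$$\inf_{\theta\in(0,1),\ B>0}\ \frac{G_\theta(1,B+1)}{G_\theta(1/\theta,B)}\le\rho_p.$$

**Proof of Theorem 3.** Suppose such an index exists. We may assume $\gamma<1$. Choose constants $\theta_0$ and $B$ for which the quotient in Lemma 10 is below $\rho_p+\varepsilon/4$. Given an OV instance $\mathcal A,\mathcal B$ with $D=C\log N$, for an arbitrary constant $C$, apply Lemma 9.

For each $a\in\mathcal A$, choose a random unit vector $e_a\in\{\pm1/\sqrt d\}^d$, where $d=O(\log N)$. By Hoeffding's inequality, all pairwise inner products are at most $1/2$ with probability $1-o(1)$. Assume this holds. Set

$$B'=\lceil B\theta c^2\rceil,\qquad k=tc^3+cB'=(1+o(1))\,tc^3.$$

The instance has attribute set $[c]$ and three kinds of points.

- *Queries.* For each $a\in\mathcal A$, let $q_a=(c^2/\eta-\delta)\,e_a$.
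- *Shared vectors.* For each $b\in\mathcal B$ and $E\in\mathcal F_b$, place $c^3$ vectors with attribute set $E$ at the origin.
- *Local vectors.* For each $a\in\mathcal A$ and $\ell\notin W_a$, place $B'$ vectors with the single attribute $\ell$ at $q_a+(c/\eta-\delta)\,e_a$.

Coinciding vectors can be made distinct by a perturbation that changes every welfare by a factor $1\pm o(1)$.

For the query $q_a$, shared vectors have similarity $\eta/c^2$, and the local vectors of $a$ have similarity $\eta/c$. The local vectors of any $a'\ne a$ have similarity at most $\eta/c^2$. Indeed, for $0<x\le y$ we have $\|xe_a-ye_{a'}\|^2\ge x^2+y^2-xy\ge x^2$, so they are no closer to $q_a$ than the origin is.

The instance has $n=N^{1+o(1)}$ vectors and $\Delta=O(c^2)$, and it satisfies all the restrictions in the theorem. We measure utilities in the unit $u=\theta\eta c$. Note that $\eta=o(u)$.

*Forward direction.* Suppose $\langle a,b\rangle=0$. Select all local vectors of $a$, and all $c^3$ copies of each of the $t$ sets that partition $W_a$. This uses at most $k$ vectors. Each attribute in $W_a$ receives $\eta c=u/\theta$, and each other attribute receives $B'\eta/c\ge Bu$. Hence, for the query $q_a$,

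$$M_p(\mathrm{Opt})\ge u\,G_\theta(1/\theta,B).\tag{8}$$

*Reverse direction.* Suppose there is no orthogonal pair. Fix any query $q_a$ and any set $S$ of $k$ vectors.

The local vectors of $a$ give nothing to $W_a$, and at most $(B+o(1))u$ to each other attribute. Every other vector has similarity at most $\eta/c^2$ and at most $m$ attributes, of which at most $(\theta+o(1))m$ lie in $W_a$. For shared vectors this is Lemma 9, and for local vectors it holds because $1\le\theta m$.

Let $Xu$ and $Yu$ be the averages of $u_\ell(S)+\eta$ over $W_a$ and over its complement. Since $km\eta/c^2=(1+o(1))\,cu$, the bounds above give

$$X\le1+o(1),\qquad\theta X+(1-\theta)Y\le1+(1-\theta)B+o(1).\tag{9}$$

Averaging within each of the two groups cannot decrease $M_p$, so $M_p(S)\le u\,G_\theta(X,Y)$. The gradient of the concave function $G_\theta$ at $(1,B+1)$ has the form $(\theta w_1,(1-\theta)w_2)$, where $w_1=O(1)$ and $0<w_2=(B+1)^{p-1}w_1\le w_1$. Its tangent plane gives

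$$G_\theta(X,Y)\le G_\theta(1,B+1)+\theta(w_1-w_2)(X-1)+w_2\big(\theta X+(1-\theta)Y-1-(1-\theta)B\big).$$

By (9), the last two terms are at most $o(1)$. Since $\theta\to\theta_0$, for large $N$ we obtain

$$M_p(S)<(\rho_p+\varepsilon/2)\,u\,G_\theta(1/\theta,B).\tag{10}$$

*Deciding OV.* Build the index and ask all $N$ queries. Accept if some returned set has welfare at least the right side of (10). Without an orthogonal pair, this never happens.

With an orthogonal pair $(a,b)$, the random variable $M_p(\mathrm{Alg})/M_p(\mathrm{Opt})$ for $q_a$ lies in $[0,1]$ and has mean at least $\rho_p+\varepsilon$. It is therefore at least $\rho_p+\varepsilon/2$ with probability at least $\varepsilon/2$, and then we accept by (8).

After $O(1/\varepsilon)$ independent repetitions, we decide OV with bounded error in time $N^{2-\gamma+o(1)}$. As $C$ was arbitrary, this contradicts the OV Hypothesis. $\square$

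### 4.2 Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** Let $T=\lceil\log^2D\rceil$ and $h=\lceil D/T\rceil$. Let $\mathbb F$ be a field of prime order $F\in[D,2D]$. For large $D$ we have $T<F$ and $h=o(F)$. Fix sets $H,I\subseteq\mathbb F$ with $|H|=h$ and $|I|=\lceil\theta_0F\rceil$.

Pad $a$ and $b$ with zeros and cut them into $h$ blocks of length $T$, indexed by $H$. Let $\hat a$ and $\hat b$ be the $T$-tuples of polynomials of degree less than $h$ whose values at $x\in H$ are the blocks indexed by $x$. For each mask $\zeta\in\mathbb F^T$, define

$$\hat b_\zeta(x)=\hat b(x)+\zeta\prod_{x'\in H}(x-x'),\qquad Q_\zeta(x)=\langle\hat a(x),\hat b_\zeta(x)\rangle.$$

The polynomial $Q_\zeta$ has degree less than $2h$. At $x\in H$, its value is the inner product of two blocks, an integer between $0$ and $T<F$. Hence $Q_\zeta$ vanishes on $H$ if and only if $\langle a,b\rangle=0$.

Identify $[c]$ with $(\mathbb F\setminus H)\times\mathbb F\times\mathbb F^T\times\mathbb F$, and set

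$$W_a=\big\{(x,\tau,y,z):\ z-\tau\langle\hat a(x),y\rangle\in I\big\}.$$

For every $\zeta\in\mathbb F^T$ and every polynomial $Q$ of degree less than $2h$ that vanishes on $H$, the family $\mathcal F_b$ contains the set

$$E_{\zeta,Q}=\big\{\big(x,\ \tau,\ \hat b_\zeta(x),\ \tau Q(x)+i\big):\ x\in\mathbb F\setminus H,\ \tau\in\mathbb F,\ i\in I\big\}.$$

Each such set has size $m=(F-h)F|I|$. With $t=F^T$, we have $|W_a|=tm$ and $\theta=|I|/F$. Also, $c\le F^{T+3}=2^{O(\log^3D)}$ and $|\mathcal F_b|\le F^{T+h}=2^{O(D/\log D)}$. All these sets can be listed in time $2^{o(D)}$.

Suppose $\langle a,b\rangle=0$. Then $E_{\zeta,Q_\zeta}\in\mathcal F_b$ for every $\zeta$, and this set consists of exactly those elements of $W_a$ with $y=\hat b_\zeta(x)$. For each $x\notin H$, the map $\zeta\mapsto\hat b_\zeta(x)$ is a bijection of $\mathbb F^T$. So these $t$ sets partition $W_a$.

Suppose $\langle a,b\rangle\ne0$, and take any $E_{\zeta,Q}\in\mathcal F_b$. Since $Q$ vanishes on $H$ and $Q_\zeta$ does not, $Q-Q_\zeta$ is nonzero and has fewer than $2h$ roots. The element indexed by $(x,\tau,i)$ lies in $W_a$ exactly when

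$$i+\tau\big(Q(x)-Q_\zeta(x)\big)\in I.$$

If $x$ is not a root, this holds for exactly a $\theta$ fraction of the values of $\tau$. Therefore

$$|E_{\zeta,Q}\cap W_a|\le\Big(\theta+\frac{2h}{F-h}\Big)m=(\theta+o(1))m.\qquad\square$$

**Proof of Lemma 10.** For $p<0$, the quotient tends to $\theta$ as $B\to\infty$, and we let $\theta\to0$. For $p=0$, it tends to $\theta^\theta$, and we take $\theta=1/e$.

For $0<p<1$, set

$$\theta=\frac{\mu(1-p)}{p(1-\mu)},\qquad B=\Big(\frac{\rho_p^{\,p}}{\mu}\Big)^{1/(1-p)}.$$

Here $\theta\in(0,1)$ because $\mu<p$. Inequality (6) is an equality at $x=1/\theta$, and (7) is an equality at $y=B$. So (5) is tight at $(1/\theta,0)$ and at $(0,B)$. Add these two equalities with weights $\theta$ and $1-\theta$. The terms in $\mu$ cancel, leaving

$$\theta+(1-\theta)(B+1)^p=\rho_p^{\,p}\big(\theta^{1-p}+(1-\theta)B^p\big).$$

Hence the quotient equals $\rho_p$. $\square$

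## 5 Conclusion

Multi-attribute welfarist search admits sublinear-time approximation, which answers the question of [BDGS26] for that setting. Under SETH, when rounding losses vanish, the best ratio available with subquadratic preprocessing is exactly $\rho_p$. This ratio is $e^{-1/e}$ for Nash welfare and drops to zero as soon as $p$ is negative. The drop adds a computational reason for choosing Nash welfare to the axiomatic ones.

Several questions remain. We have not optimized the query exponent, and we do not claim that the dependence on $\omega$ is tight. Our lower bound uses the reciprocal distance, so a better ratio may be possible for cosine similarity. It would also be interesting to determine how the best ratio grows once quadratic or larger preprocessing time is allowed.
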